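# On the identification of a multiphase Boolean model from a single phase

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\Xi_k$ be the set of points covered by at least $k$ grains of a stationary Boolean model in $\mathbb R^d$ with compact grains and positive volume fraction. We ask whether the distribution of this one phase determines the model and the level $k$. If $k$ is known, it determines the finite-dimensional distributions of the frequency of coverage and, for regular closed grains, the intensity measure of the grains. It also determines $k$ if its centered covariance decays faster than exponentially along some ray, and it does so within the class of models with convex grains. Some such assumption is needed, at least for $d=1$. For each $r$ we construct a Boolean model on the line such that each of the phases $\Xi_1,\dots,\Xi_r$ is itself a Boolean model. Its grains are finite unions of intervals, and their diameter has an exponential moment.

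Key words: Boolean model; frequency of coverage; identifiability; three-point probability; infinite divisibility for unions; cluster expansion

## 1 Preliminaries

We first fix our notation; for background see Matheron (1975) and Molchanov (1997). Let $\{X_n\}$ be a stationary Poisson process in $\mathbb R^d$ with intensity $0<\lambda<\infty$, independently marked with copies $M_n$ of a non-empty random compact set $M_0$. All Boolean models in this paper satisfy
$$\mu=\lambda\,\mathbb E|M_0|>0\qquad\text{and}\qquad \mathbb E|M_0\oplus b(o,1)|<\infty ,$$
where $|\cdot|$ is Lebesgue measure and $b(o,1)$ is the unit ball. We write $\Lambda$ for the intensity measure of the Poisson process $\{M_n+X_n\}$. It encodes $\lambda$ and the distribution of $M_0$ up to translation. The frequency of coverage and the phase of level $k\ge1$ are
$$\Phi(x)=\sum_{n\ge1}\mathbb 1_{M_n+X_n}(x),\qquad \Xi_k=\{x:\Phi(x)\ge k\}.$$
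Thus $\Xi_1$ is the Boolean model itself. Its distribution and $\Lambda$ determine each other through
$$\mathbb P(\Xi_1\cap F=\emptyset)=\exp\big(-\Lambda\{K:K\cap F\neq\emptyset\}\big),\qquad F\text{ compact}.\tag{1.1}$$

Let $\xi_k=\mathbb 1_{\Xi_k}$, $p_k=\mathbb E\xi_k(o)$, $C_k(h)=\mathbb E\xi_k(o)\xi_k(h)$, and $\mathrm{Cov}_k(h)=C_k(h)-p_k^2$. Then $p_k=G_k(\mu)$, where $G_k$ is the gamma distribution function with density
$$f_k(t)=e^{-t}t^{k-1}/(k-1)!.$$
Notice that $f_k(\mu)=\mathbb P(\Phi(o)=k-1)$.

For a finite set $F\neq\emptyset$ put $g(F)=\Lambda\{K:F\subseteq K\}$, and write
$$g(h)=g(\{o,h\})=\lambda\,\mathbb E|M_0\cap(M_0+h)|.$$
This function is continuous, vanishes at infinity, and satisfies $g(h)<g(o)=\mu$ for $h\ne o$. The vector $(\Phi(x))_{x\in F}$ has the form $N=\sum_{\emptyset\ne S\subseteq F}N_S\mathbb 1_S$, where the $N_S$ are independent Poisson variables with means
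$$a_S=\Lambda\{K:K\cap F=S\}=\sum_{S\subseteq T\subseteq F}(-1)^{\#(T\setminus S)}g(T);\tag{1.2}$$
see also Bräu & Heinrich (2015). For arbitrary means $a=(a_S)$ and bounded $f$, differentiation of the Poisson probabilities gives
$$\frac{\partial}{\partial a_S}\,\mathbb E_af(N)=\mathbb E_a\big(f(N+\mathbb 1_S)-f(N)\big).\tag{1.3}$$
In particular, all second derivatives are bounded by $4\sup|f|$. Interpolation based on (1.3) is a standard tool; see Houdré, Pérez-Abreu, & Surgailis (1998).

## 2 Motivation from image analysis

Böhm, Heinrich, & Schmidt (2004) use $\Xi_1\supseteq\dots\supseteq\Xi_r$ as a model for a grayscale image. They compute the cross-covariances of the phases and test their volume fractions. They also remark, without proof, that the higher phases are no longer Boolean models.

Suppose now that the image has been thresholded at an unknown gray value, so that we see a single phase $\Xi_k$ and do not know $k$. Can the level and the other phases be recovered? More precisely, let primes refer to a second Boolean model. We ask whether
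$$\Xi_k\overset{d}{=}\Xi'_l\tag{2.1}$$
implies that $k=l$ and $\Lambda=\Lambda'$. The remark just mentioned concerns the case $l=1$.

For $k=l=1$ the answer is classical and follows from (1.1). Bräu & Heinrich (2015) estimate the parameters (1.2) from an observation of $\Xi_1$. Biermé, Durieu, & Surgailis (2025) give covariance expansions and limit theorems for the higher phases. The question of which random sets are Poisson unions goes back to Matheron (1975). Kabluchko & Stoev (2016) represent the stationary ones, and Forsström, Gantert, & Steif (2024) decide the question for several lattice models. We know of no earlier treatment of (2.1) for $k\ge2$.

Section 3 settles the case $k=l$ for regular closed grains. Section 4 shows that $k=l$ if the covariance decays faster than exponentially along a ray, or if both models have convex grains. Sections 5 and 6 show that on the line, with neither assumption, (2.1) can hold with $l=1<k$.

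## 3 Identification of the model for a known level

A set is called regular closed if it is the closure of its interior.

**Theorem 3.1** *Let $\Xi_k\overset d=\Xi_k'$ for some $k\ge1$. Then $\Phi$ and $\Phi'$ have the same finite-dimensional distributions. If the grains of both models are almost surely regular closed, then $\Lambda=\Lambda'$.*

**Proof** Since $G_k$ is strictly increasing, $\mu=\mu'$. We show by induction on $\#F$ that $g(F)=g'(F)$. Let $\#F\ge2$, assume equality for all proper subsets, and put $\delta=g'(F)-g(F)$. By (1.2),
$$a'_S-a_S=(-1)^{\#(F\setminus S)}\delta .$$
Apply (1.3) to $f(N)=\prod_{x\in F}\mathbb 1(N(x)\ge k)$ along $a(t)=(1-t)a+ta'$. This gives
$$\frac{d}{dt}\mathbb E_{a(t)}f(N)=\delta\,\mathbb E_{a(t)}\sum_{S\subseteq F}(-1)^{\#(F\setminus S)}f(N+\mathbb 1_S)=\delta\,\mathbb P_{a(t)}\big(N(x)=k-1\text{ for all }x\in F\big).\tag{3.1}$$
If $\delta\neq0$, then $a_S$ and $a'_S$ are distinct non-negative numbers, so $a_S(t)>0$ for all $S$ and $0<t<1$. The last probability is then positive. This contradicts $\mathbb P(F\subseteq\Xi_k)=\mathbb P(F\subseteq\Xi'_k)$. Hence $g=g'$, and (1.2) yields the first assertion.

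For regular closed grains, $\Xi_1$ misses an open set if and only if $\Phi$ vanishes at its rational points. Thus $\Xi_1\overset d=\Xi_1'$, and $\Lambda=\Lambda'$. $\square$

For two points, the computation in (3.1) shows that
$$\mathrm{Cov}_k(h)=\varphi(g(h)),\tag{3.2}$$
where $\varphi$ depends only on $k$ and $\mu$, and $\varphi(0)=0$. The derivative of $\varphi$ is continuous and strictly positive on $[0,\mu]$. It equals $f_k(\mu)^2$ at $0$ and $f_k(\mu)$ at $\mu$. By inverting $\varphi$, we obtain all cross-covariances of the multiphase model from $k$ and $C_k$.

## 4 Identification of the level

**Theorem 4.1** *Let $\Xi_k\overset d=\Xi'_l$, and assume one of the following conditions.*

*(i) There is a unit vector $u$ such that $e^{\gamma t}\,\mathrm{Cov}_k(tu)\to0$ as $t\to\infty$, for every $\gamma>0$.*

*(ii) The grains of both models are almost surely convex.*

*Then $k=l$, so that Theorem 3.1 applies.*

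Notice that (i) is a condition on the observed set only. The proof uses a strict form of the dispersive and convex orderings of gamma distributions, which are due to Saunders & Moran (1978) and van Zwet (1964), respectively.

**Lemma 4.1** *Let $\mu,\nu>0$ and $G_k(\mu)=G_l(\nu)$. Then each of the equations*
$$\text{(a)}\quad f_k(\mu)=f_l(\nu),\qquad\qquad\text{(b)}\quad\frac{1-(k-1)/\mu}{f_k(\mu)}=\frac{1-(l-1)/\nu}{f_l(\nu)}$$
*implies that $k=l$.*

**Proof** Suppose that $k\ne l$. Put $\theta=f_k(\mu)/f_l(\nu)$ and $\nu^*=\nu/\theta$. For $t>-\min\{\mu,\nu^*\}$ define
$$D(t)=G_k(\mu+t)-G_l(\nu+\theta t),\qquad L(t)=\log\frac{f_k(\mu+t)}{\theta f_l(\nu+\theta t)}.$$
Then $L(0)=0$, and $dD/dt$ has the sign of $L$. In turn, $dL/dt$ has the sign of the non-constant polynomial
$$P(t)=(k-1)(\nu^*+t)-(l-1)(\mu+t)+(\theta-1)(\mu+t)(\nu^*+t).$$
Since $D(0)=D(\infty)=0$, Rolle's theorem gives a positive zero of $L$, and then a positive zero of $P$. In case (a), $P$ is linear, and in case (b), $P(0)=0$. In both cases $P$ has no negative zero. On $(-\infty,0)$ it therefore has the sign of $P(-\mu)=(k-1)(\nu^*-\mu)\ne0$.

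If $\nu^*>\mu$, then $L<0$ on $(-\mu,0)$, so $D(0)<D(-\mu)<0$. If $\nu^*<\mu$, then $L>0$ on $(-\nu^*,0)$, so $D(0)>D(-\nu^*)>0$. Both conclusions contradict $D(0)=0$. $\square$

**Proof of Theorem 4.1** We express the left-hand side of (a) or (b) through the distribution of $\Xi_k$. Put $c=f_k(\mu)$ and, for $h\neq o$,
$$s=\mu-g(h),\quad A(h)=\mathbb P(\Phi(h)\ge k\mid\Phi(o)=k-1),\quad B(h)=\mathbb P(\Phi(h)=k-1\mid\Phi(o)=k-1).$$
Given $\Phi(o)=k-1$, the variable $\Phi(h)$ is the sum of a binomial variable with parameters $k-1$ and $1-s/\mu$ and an independent Poisson variable with mean $s$. Together with (3.2), this gives, as $h\to o$,
$$A(h)=s+o(s),\qquad B(h)=1-s-\frac{k-1}{\mu}s+o(s),\qquad p_k-C_k(h)=cs+o(s).\tag{4.1}$$

Next consider $\Gamma(h,z)=\mathrm{Cov}(\xi_k(o)\xi_k(h),\xi_k(z))$ and the parameters (1.2) for $F=\{o,h,z\}$. For each non-empty $S\subseteq\{o,h\}$, add $a_{S\cup\{z\}}$ to both $a_S$ and $a_{\{z\}}$, and then replace $a_{S\cup\{z\}}$ by zero. This makes $\Phi(z)$ independent of $(\Phi(o),\Phi(h))$ and preserves both marginal distributions.

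Expand the three-point probability around these new parameters. By (1.3), the coefficient of $a_{S\cup\{z\}}$ is $c^2A(h)$ if $\#S=1$, and $c^2(2A(h)+B(h))$ if $\#S=2$. Hence
$$\Gamma(h,z)=c^2\Big(\big(g(z)+g(z-h)\big)A(h)+g(\{o,h,z\})B(h)\Big)+O\big((g(z)+g(z-h))^2\big).\tag{4.2}$$

Let $\psi(t)=\mathrm{Cov}_k(tu)\ge0$, where in case (ii) the unit vector $u$ is arbitrary, and let $h=-\delta u$ with $\delta>0$. We shall choose $t_n>0$ such that
$$0<\psi(t_n)\to0,\qquad \psi(t_n+\delta)/\psi(t_n)\to\varrho\in[0,1].\tag{4.3}$$
For $z_n=t_nu$, (3.2) then gives $\psi(t_n)\sim c^2g(z_n)$ and $g(z_n-h)/g(z_n)\to\varrho$.

Under (i) we can achieve $\varrho=0$. If $t^*=\sup\{t:\psi(t)>0\}$ is finite, take $t_n\uparrow t^*$ with $\psi(t_n)>0$. Otherwise there are $t_n\to\infty$ with $\psi(t_n+\delta)<\psi(t_n)/n$, because the reverse inequality for all large $t$ would contradict (i). Since $g(\{o,h,z_n\})\le g(z_n-h)$, (4.2) yields
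$$U(\delta):=\lim_{n\to\infty}\Gamma(h,z_n)/\psi(t_n)=A(h).$$
By (4.1), $(p_k-C_k(h))/U(\delta)\to f_k(\mu)$ as $\delta\downarrow0$. The ratio depends only on the distribution of $\Xi_k$, so it also tends to $f_l(\mu')$. Lemma 4.1(a) gives $k=l$.

Now assume that (ii) holds and (i) fails, so that $\limsup e^{\gamma t}\psi(t)>0$ for some $\gamma$. By convexity $\psi$ is non-increasing, and hence it is positive. We can therefore achieve (4.3) with
$$\varrho=\varrho(\delta)=\limsup_{t\to\infty}\psi(t+\delta)/\psi(t)\in[e^{-\gamma\delta},1].$$
Convexity also gives $g(\{o,h,z_n\})=g(z_n-h)$. Thus $U(\delta)=(1+\varrho)A(h)+\varrho B(h)$, and (4.1) yields
$$\lim_{\delta\downarrow0}\frac{U(\delta)-\varrho(\delta)}{p_k-C_k(h)}=\frac{1-(k-1)/\mu}{f_k(\mu)}.$$
The same computation applies to $\Xi_l'$, and Lemma 4.1(b) completes the proof. $\square$

Since $g(z)\le\lambda\,\mathbb E\big(|M_0|\,\mathbb 1(\operatorname{diam}M_0\ge\|z\|)\big)$, we obtain the following consequence. It covers all models with bounded grains.

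**Corollary 4.2** *If $\mathbb Ee^{\gamma\operatorname{diam}M_0}<\infty$ for every $\gamma>0$, then $\Xi_k$ is not distributed as a phase of level $l\ne k$ of any Boolean model. In particular, none of $\Xi_2,\Xi_3,\dots$ is a Boolean model.*

## 5 A multiphase model whose phases are Boolean models

**Theorem 5.1** *For each $r\ge2$ there is a Boolean model in $\mathbb R$ such that each of its phases $\Xi_1,\dots,\Xi_r$ has the distribution of a Boolean model. In all these models the typical grain is a finite union of non-degenerate compact intervals, and its diameter has a finite exponential moment of order $1/2$.*

The proof occupies this section and the next. A cluster expansion represents $\Xi_k$ in the form (1.1), but with a signed measure. We build the grain recursively, so that a single grain can imitate a whole cluster of grains. Every negative term is then outweighed by a positive one, in which an imitating grain is made visible by $k-1$ further grains.

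**Trees and families.** We define these finite objects together. A *family* is a non-empty collection of trees, its *members*, partitioned into *classes*. A *tree* is either a leaf $\bullet$ or has the form $\langle y\rangle_k$, a root with label $k\in\{2,\dots,r\}$ to which the members of a family $y$ are attached. From now on, $|x|$ and $|y|$ denote numbers of vertices.

A leaf is *active*. A family is *$k$-active* if one of its classes contains at least $k$ active members. The tree $\langle y\rangle_k$ is active if and only if $y$ is $k$-active.

**Moves.** A *birth* in a family adds a leaf, either to an existing class or as a new class. A *death* removes a member which is a leaf and is not the only member. A tree admits the following moves:

1. a birth or a death in the family attached to one of its vertices;
2. a *wrapping*, which replaces the subtree $x$ at some vertex by $\langle y\rangle_k$, where $2\le k\le r$ and $y$ consists of $x$ and at most $k-1$ new leaves, partitioned in any way;
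3. an *unwrapping*, which is the reverse of a wrapping.

Isomorphic states are identified, but moves involving different vertices or classes are counted separately. Every move has weight $\eta$, except that a birth which adds a new class to $j$ existing ones has weight $j\eta$. The total weight of the moves of $x$ is at most $\eta|x|$ times a constant depending on $r$. We fix $\eta\in(0,1)$ so that this total is at most $|x|$.

A family on its own also has moves. Its *inner moves* are the moves of its members, with the weights above; each member stays in its class. Its *outer moves* are births and deaths. These have weight $\varepsilon$, except that a birth which adds a new class to $j$ existing ones has weight $-j\varepsilon$. We call this a *negative birth*. The number $\varepsilon\in(0,1/3]$ will be chosen in Section 6.

**Paths.** Give a tree $x$ the rate
$$R(x)=6r+3r\,\mathbb 1(x\neq\bullet)+|x|,\tag{5.1}$$
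and give a family the sum of the rates of its members. Put $\beta=R(\bullet)=6r+1$.

A *path* $\omega$ of trees or of families consists of states $x_0,\dots,x_n$, $n\ge0$, connected by moves with weights $w_1,\dots,w_n$, and of holding times $t_0,\dots,t_n>0$. Its duration is $\tau=\sum t_i$. On paths we use the signed measure
$$\Pi(d\omega)=\prod_{i=1}^nw_i\prod_{i=0}^ne^{-R(x_i)t_i}\,dt_i .$$
The absolute weights of the moves of a family $y$ with $m$ members add up to at most $|y|+3m\varepsilon\le R(y)-1$, and the analogous bound holds for trees. Comparison with the Markov chain having these absolute weights as jump rates shows that, for any initial state,
$$|\Pi|(\tau\in dt)\le e^{-t}\,dt.\tag{5.2}$$

**The grain.** On paths of trees, $\Pi$ is non-negative. To a path from $\bullet$ to $\bullet$ assign the closure of the set of times at which the tree is active. The image of $\varepsilon^2\Pi$ under this map is a finite measure $\lambda Q$, where $Q$ is a probability measure. Our Boolean model has intensity $\lambda$ and grain distribution $Q$. By (5.2), its grain has the properties stated in Theorem 5.1.

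Now fix $k\in\{2,\dots,r\}$. For a path $\omega$ of families, let $S(\omega)\subseteq[0,\tau]$ be the closure of the set of times at which the family is $k$-active. Let $\Omega$ be the set of paths of families from $\{\bullet\}$ to $\{\bullet\}$. Define the finite signed measure $\nu_k$ as the image of $\varepsilon^2\Pi$, restricted to $\{\omega\in\Omega:S(\omega)\neq\emptyset\}$, under $\omega\mapsto S(\omega)-\min S(\omega)$.

**Lemma 5.1** *For each compact $F\subset\mathbb R$,*
$$\mathbb P(\Xi_k\cap F=\emptyset)=\exp\Big(-\int\!\!\int_{\mathbb R}\mathbb 1\big((S+t)\cap F\ne\emptyset\big)\,dt\,\nu_k(dS)\Big).\tag{5.3}$$

This is a form of the Mayer expansion; see Ruelle (1969). We derive it by the familiar device of introducing $q$ colours and letting $q\to0$.

**Proof** Regard the grains as shifted paths of trees. Let $\Lambda_I$ be the finite intensity measure of those contained in a bounded interval $I$, and put
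$$Z_F(z)=\sum_{n\ge0}\frac{z^n}{n!}\int\mathbb 1(\text{no point of $F$ lies in $k$ of the $n$ grains})\,d\Lambda_I^{\otimes n}.$$
For $q\in\mathbb N$, the series $Z_F(z)^q$ is obtained by replacing the indicator with the number of $q$-colourings of the grains for which no point of $F$ lies in $k$ grains of one colour.

Almost surely all birth, death and move times are distinct. Colour the grains in order of birth. If the living grains show $j$ colours, the new grain either joins one of these $j$ classes or opens a new class, for which there are $q-j$ colours. The condition on $F$ depends only on these choices of classes. The number of colourings is therefore the sum, over the admissible choices, of the product of the factors $q-j$.

For each power of $z$ we thus have an identity between polynomials in $q$. Differentiate it at $q=0$. Only terms with exactly one factor having $j=0$ remain. For these, the lifetimes of the grains form a single interval, and the other factors become $-j$. Such a configuration, with its classes, is precisely a shifted path in $\Omega$. Indeed, the rates add, and each grain contributes $\varepsilon$ at its birth and $\varepsilon$ at its death. Hence, as formal power series,
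$$\log Z_F(z)=\varepsilon^2\int_\Omega\int_{\mathbb R}z^{1+b(\omega)}\,\mathbb 1\big([t,t+\tau]\subseteq I,\ (S(\omega)+t)\cap F=\emptyset\big)\,dt\,\Pi(d\omega),$$
where $b(\omega)$ counts the outer births. By (5.2), this series converges absolutely at $z=1$.

The probability that the grains in $I$ cover no point of $F$ at least $k$ times is $Z_F(1)/Z_\emptyset(1)$. Let $I\uparrow\mathbb R$. Only finitely many grains hit $F$, and (5.2) permits dominated convergence in the exponent. This gives (5.3). $\square$

## 6 Positivity of the signed grain measure

It remains to show that $\nu_k\ge0$ for small $\varepsilon$. Call a family *simple* if it has one class, at most $k$ members, and at most one member which is not a leaf.

A *kernel* is a matrix, indexed by simple families, of signed measures on pairs $(\tau,S)$ with $S\subseteq[0,\tau]$. Kernels are multiplied as matrices, using the concatenation
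$$(\tau,S)(\tau',S')=(\tau+\tau',\,S\cup(S'+\tau)).$$
Inequalities and total variations $|\cdot|$ are understood entrywise. A set of paths between simple families defines a kernel, namely the image of $\Pi$ under $\omega\mapsto(\tau,S(\omega))$. Let $\mathsf T$ be the kernel of all such paths, and $\mathsf P\ge0$ the kernel of those without negative births.

An *excursion* is a piece of a path with the following properties. It begins with the wrapping of an entire member, which creates a new root. It ends with the unwrapping of that root. In between, the family is simple and this vertex remains the root of a member.

The states just before and after an excursion are simple. Let $\mathsf V\ge0$ be the kernel of all excursions, including the weights of their first and last moves. No excursion can begin during another, since the wrapping would either displace the root or create a second member which is not a leaf. Therefore
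$$\mathsf P=\sum_{n\ge0}\mathsf N(\mathsf V\mathsf N)^n,\tag{6.1}$$
where $\mathsf N\ge0$ is the kernel of the paths containing neither a negative birth nor an excursion.

Next we isolate the negative births. Let $\sigma(\omega)$ be the time which $\omega$ spends in simple families. During this time, place marks according to a Poisson process of intensity $\alpha=12r$. The marks cut $\omega$ into *blocks*. Each block has measure $e^{-\alpha\sigma}\Pi$, and each mark contributes a factor $\alpha$.

Call a block *bad* if it contains a negative birth. Let $\mathsf D$ be $\alpha^2$ times the kernel of the marked paths all of whose blocks are bad. Splitting a marked path into maximal runs of bad blocks and of other blocks gives
$$\mathsf T=\mathsf P+\sum_{n\ge0}(\mathsf P+\alpha^{-1}\mathsf I)\,\mathsf D(\mathsf P\mathsf D)^n\,(\mathsf P+\alpha^{-1}\mathsf I).\tag{6.2}$$
Here $\mathsf I$ is the identity kernel; it accounts for paths which begin or end with a bad block. The series (6.1) and (6.2) come from partitions of sets of (marked) paths. By (5.2), they converge in total variation and may be rearranged.

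**Lemma 6.1** *If $\varepsilon$ is sufficiently small, depending only on $r$, then $4|\mathsf D|\le\mathsf V$.*

**Proof** Let $\omega=(y(t))_{0\le t\le\tau}$ be a path between simple families which contains a negative birth, and let $n$ be the number of its outer moves.

*Step 1: the marks.* If all blocks are bad, there is no mark before the first or after the last negative birth, and there is at most one between two consecutive negative births. Since $1+t\le2e^{t/2}$, the probability of this event is at most $2^ne^{-\alpha\sigma/2}$. Hence $4|\mathsf D|$ is bounded by the kernel of the measure
$$4\alpha^2\,2^n\,e^{-6r\sigma(\omega)}\,|\Pi|(d\omega).\tag{6.3}$$

*Step 2: imitating excursions.* Let $m(t)$ and $j(t)$ be the numbers of members and classes of $y(t)$. Put
$$\kappa(t)=\min\{m(t)-j(t),\,k-1\},\qquad\kappa^*=\max_t\kappa(t).$$
For $1\le i\le\kappa^*$, let $u_i$ and $v_i$ be the infimum and supremum of $\{t:\kappa(t)\ge i\}$. Each $u_i>0$ is the time of a birth into an existing class, and each $v_i<\tau$ is the time of a death. Call these outer moves *extreme*, and let $n_0$ be the number of the other outer moves. Negative births are not extreme, so
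$$1\le n_0\le n\le n_0+2r .$$
A *gap of index $i$* is a component of $\{t\in(u_i,v_i):\kappa(t)<i\}$. Each gap is bounded by two non-extreme outer moves, and no move bounds two gaps. Thus there are at most $n_0/2$ gaps in total.

Define $\tilde y(t)$ by letting the leaves born in extreme moves be present from time $0$, and letting those which die in extreme moves stay until time $\tau$. During the added time they do not move. They keep their classes, whose lifetimes are extended if necessary. Then $|\tilde y(t)|\le|y(t)|+k-1$. Moreover, each of $\tilde y(0)$ and $\tilde y(\tau)$ has $\kappa^*+1\le k$ members, of which at most one is not a leaf.

We now build excursions from $y(0)$ to $y(\tau)$ with a single class, consisting of a *host* and of *companions*.

- The host arises from a member of $y(0)$, namely the one which is not a leaf if there is one. At time $0$ this member is wrapped into $\langle\tilde y(0)\rangle_k$. It then follows $\langle\tilde y(t)\rangle_k$. At time $\tau$ it is unwrapped into a member of $y(\tau)$, chosen in the same way.
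- For $1\le i\le\kappa^*$, companion $i$ is a leaf which makes no inner moves and is present on $[u_i,v_i]$, with the following option. In each gap of index $i$, it either stays, or it dies and is born again at any two times inside the gap. The companions with $u_i=0$ are the remaining members of $y(0)$.

Each of these excursions has the same pair $(\tau,S)$ as $\omega$. Indeed, its family is $k$-active if and only if $k-1$ companions are present and $\tilde y(t)$ is $k$-active. If $k-1$ companions are present, then $t\in[u_{k-1},v_{k-1}]$ and $\tilde y(t)=y(t)$. Conversely, if $y(t)$ is $k$-active, then $\kappa(t)=k-1$ and all $k-1$ companions are present.

A given excursion arises at most $(k!)^2k^{n_0}$ times in this way. To see this, notice that the host determines $\tilde y$ and $n_0$. The times $u_i$ and $v_i$ are the first and last times at which $i$ companions are present. There are at most $(k!)^2$ ways to assign their roles to the members of $\tilde y(0)$ and $\tilde y(\tau)$, and this determines $\omega$. Finally, each of the at most $n_0$ optional moves must be given an index.

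*Step 3: holding times.* The intermediate moves of the excursion occur at the move times of $\omega$ and at the optional times. Thus the Lebesgue measures correspond once we integrate over the options. In a gap of length $t$, the companion contributes
$$e^{-\beta t}+\varepsilon^2\iint_{s_1,s_2>0,\ s_1+s_2<t}e^{-\beta(s_1+s_2)}\,ds_1\,ds_2\ \ge\ \tfrac12e^{-\beta}\varepsilon^{2-2/\beta}e^{-t}.\tag{6.4}$$
For $t\le1$ this follows from the first term. For $t>1$ the second term is at least $\varepsilon^2e^{-\beta}/2$, and we bound the sum from below by the geometric mean with exponents $1/\beta$ and $1-1/\beta$.

Apart from the constant in (6.4), a companion therefore has rate $1$ in a gap and rate $\beta$ elsewhere. At time $t$, exactly $\kappa(t)$ companions are present outside gaps. The host has rate at most $9r+k+|y(t)|$. Hence the total rate is at most
$$6r(\kappa(t)+1)+|y(t)|+5r.$$
We claim that this is at most
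$$R(y(t))+6r\,\mathbb 1(y(t)\text{ is simple}).$$
We always have $m(t)\ge\kappa(t)+1$, which settles the simple case. If $y(t)$ is not simple, then either $m(t)\ge\kappa(t)+2$, or at least two members are not leaves. In both cases (5.1) supplies a further $6r$. Thus the exponential factors of the excursions are at least as large as those in (6.3).

*Step 4: moves.* Inner moves of $\omega$ become moves of the host with the same weights. Extreme moves become births and deaths of companions and keep the weight $\varepsilon$. The wrapping and the unwrapping contribute $\eta^2$.

The other $n_0$ outer moves become births and deaths at the root of the host. This multiplies each absolute weight by at least $\eta/\varepsilon$, with one exception. Up to $k-1$ negative births may become births into a class which already exists in $\tilde y$, and each of these loses a factor $j\le n$.

Combining Steps 2 to 4, we see that $\mathsf V$ is at least the kernel of the measure
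$$\frac{\eta^2\,n^{-r}(\eta/\varepsilon)^{n_0}\big(\tfrac12e^{-\beta}\varepsilon^{2-2/\beta}\big)^{n_0/2}}{(k!)^2\,k^{n_0}}\;e^{-6r\sigma(\omega)}\,|\Pi|(d\omega).$$
Since $1\le n_0\le n\le n_0+2r$, its density with respect to (6.3) is at least $(c_r\varepsilon^{-1/\beta})^{n_0}$, where $c_r>0$ depends only on $r$. For small $\varepsilon$ this is at least $1$. $\square$

**Proof of Theorem 5.1** Choose $\varepsilon$ as in Lemma 6.1, so that the same value serves for all $k\in\{2,\dots,r\}$. The measure $\nu_k$ is obtained from the $(\{\bullet\},\{\bullet\})$ entry of $\varepsilon^2\mathsf T$ by keeping only the non-empty sets $S$, up to translation.

Let $\mathsf E\le\mathsf N$ be the kernel of the paths which stay at $\{\bullet\}$ without moving. Its mass is $1/\beta$, and its sets $S$ are empty because $k\ge2$. Hence $\nu_k$ does not change if we replace $\alpha^{-1}\mathsf I$ by $(\beta/\alpha)\mathsf E$ at both ends of (6.2). Put
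$$\mathsf N^*=\mathsf N+(\beta/\alpha)\mathsf E,\qquad\text{so that}\qquad 0\le\mathsf N^*\le2\mathsf N.$$
Insert (6.1) into the modified series (6.2), and collect the terms according to the total number of factors $\mathsf V$ and $\mathsf D$. We obtain
$$\mathsf N+(\mathsf N\mathsf V\mathsf N+\mathsf N^*\mathsf D\mathsf N^*)+\sum_{n\ge0}(\mathsf N\mathsf V+\mathsf N^*\mathsf D)\,\mathsf N\big((\mathsf V+\mathsf D)\mathsf N\big)^n(\mathsf V\mathsf N+\mathsf D\mathsf N^*).$$
By Lemma 6.1, every factor in parentheses is non-negative. Thus $\nu_k\ge0$.

Since $p_k>0$, the finite measure $\nu_k$ is not zero, and we can write $\nu_k=\lambda_kQ_k$ with a probability measure $Q_k$. Comparing (5.3) with (1.1), we see that $\Xi_k$ has the capacity functional of the Boolean model with intensity $\lambda_k$ and grain distribution $Q_k$. The two random sets therefore have the same distribution. Each non-empty $S(\omega)$ is a finite union of non-degenerate intervals and has diameter at most $\tau$, so (5.2) gives the exponential moment. $\square$

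**Remarks**

1. In the model of Theorem 5.1, no observation of $\Xi_k$ alone, $2\le k\le r$, can distinguish level $k$ from level $1$. Thus, for $d=1$, convex grains cannot be replaced in Theorem 4.1(ii) by finite unions of convex sets.

2. After rescaling the line, the example satisfies $\mathbb Ee^{\gamma\operatorname{diam}M_0}<\infty$ for any prescribed $\gamma$. Hence, for $d=1$, no fixed value of $\gamma$ suffices in Theorem 4.1(i) or Corollary 4.2.

3. Taking products with $\mathbb R^{d-1}$ gives examples in every dimension, but their grains are unbounded. We do not know whether there is an example with compact grains for $d\ge2$. Nor do we know whether, in Theorem 4.1(ii), convexity in only one of the two models is enough.

## References

Biermé, H., Durieu, O., & Surgailis, D. (2025). Limit distribution of the sample volume fraction of Boolean set. arXiv:2505.13340.

Böhm, S., Heinrich, L., & Schmidt, V. (2004). Asymptotic properties of estimators for the volume fractions of jointly stationary random sets. *Statistica Neerlandica* 58, 388–406. (The preprint title has "stationarily connected random sets".)

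Bräu, C., & Heinrich, L. (2015). Multivariate Poisson distributions associated with Boolean models. Preprint 10/2015, Institut für Mathematik, Universität Augsburg.

Forsström, M. P., Gantert, N., & Steif, J. E. (2024). Poisson representable processes. arXiv:2401.13412.

Houdré, C., Pérez-Abreu, V., & Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *Journal of Fourier Analysis and Applications* 4, 651–668.

Kabluchko, Z., & Stoev, S. (2016). Stochastic integral representations and classification of sum- and max-infinitely divisible processes. *Bernoulli* 22, 107–142.

Matheron, G. (1975). *Random Sets and Integral Geometry*. Wiley, New York.

Molchanov, I. (1997). *Statistics of the Boolean Model for Practitioners and Mathematicians*. Wiley, Chichester.

Ruelle, D. (1969). *Statistical Mechanics: Rigorous Results*. Benjamin, New York.

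Saunders, I. W., & Moran, P. A. P. (1978). On the quantiles of the gamma and F distributions. *Journal of Applied Probability* 15, 426–432.

van Zwet, W. R. (1964). *Convex Transformations of Random Variables*. Mathematisch Centrum, Amsterdam.
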